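# SELF-SIMILAR CHATTERING AND THE LIMITS OF WEAK\* CONVERGENCE FOR A FEASIBLE DIRECTIONS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Abstract

Teo, Wong and Wu proved that, for linear time-lag systems, the weak\* accumulation points of a feasible directions algorithm are stationary. The limits of this theorem are examined. A problem with dynamics $\dot x=Bu$, box constraints and cost $\int|x|^2dt$ is constructed in which, from a suitable initial control, the conditional gradient method with exact line search lowers the cost geometrically, yet no subsequence of its controls converges in measure. Such examples are then given for every choice of the parameters of the feasible directions algorithm, with a convex polynomial cost that is quadratic when the Armijo constant is at most $1/2$. They can be realized by single-input time-lag systems with continuous coefficients. The construction also shows that every non-affine $C^1$ function of the control invalidates the theorem in some problem, whereas the theorem extends to control-affine systems. Finally, an example shows that the control weight in the cost cannot be allowed to be indefinite.

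## 1. Introduction

In [6], Polak and Mayne introduced a feasible directions algorithm for optimal control problems with terminal inequality constraints. It was adapted to time-lag systems in [8]. The convergence theorems there concern accumulation points in the norm of $L_\infty$, which might not exist. For linear time-lag systems with a positive semidefinite control weight, Teo, Wong and Wu [9, Theorem 6.2] obtained the following result.

**(W)** *Every infinite sequence generated by the algorithm has weak\* accumulation points, and all of them are feasible and stationary.*

They gave no example without strong accumulation points, and they described (W) as confined to linear systems. This leaves two questions. Can the weak\* topology be replaced by that of some $L_p$, at least for convex linear-quadratic problems? Which nonlinear systems satisfy (W)?

Without terminal constraints, the algorithm is the conditional gradient (Frank–Wolfe) method. That method converges weakly for strictly convex costs and in norm for uniformly convex costs [12, Theorem 3.7]. Bolte, Combettes and Pauwels [2] showed that its iterates can fail to converge, using specially constructed convex functions on the plane. Weak convergence without norm convergence has been exhibited for alternating projections by Hundal [3] and for FISTA by Bauschke and Tung [1]. Both examples use a specially constructed cone in Hilbert space. In optimal control, possible chattering of the iterates is handled by passing to relaxed controls [10], [11]. We know of no published example in which the conditional gradient method chatters on a linear-quadratic problem.

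Our main purpose is to construct one. In Section 4 we find a constant matrix $B$ and a piecewise constant initial control for the problem

$$\text{minimize } J(u)=\int_0^1|x|^2dt,\qquad \dot x=Bu,\quad x(0)=0,\quad u(t)\in[-1,1]^r, \tag{1}$$

such that each iteration with exact line search replaces $\dot x$ by an isometric copy of itself at $m$ times the frequency. Every search direction is unique. The data are finite, so the finer oscillations are produced by the algorithm itself. The dimensions are very large and the initial control is special; no stability under perturbation is claimed.

Section 5 transfers the example to the algorithm of [9] and to single-input time-lag systems. Thus the first question has a negative answer. We also show that chattering cannot occur without a running cost if ties are broken in a fixed order. Section 6 answers the second question: under mild regularity and growth conditions, nonlinearity in the state is harmless, while each non-affine $C^1$ function of the control destroys (W) in some problem. Section 7 shows that semidefiniteness of the control weight cannot be dropped.

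## 2. The problem statement

On $[0,T]$, consider the system

$$\dot x(t)=\sum_{j=0}^s\{A_j(t)x(t-h_j)+B_j(t)u(t-h_j)\}, \tag{2}$$

where $x\in R^n$, $u\in R^r$ and $0=h_0<\dots<h_s<T$. The value $x(0)$ and piecewise continuous histories of $x$ and $u$ are prescribed. Let $U$ be a compact convex polytope, and let $\mathcal U$ be the set of measurable controls with values in $U$. The problem $P$ is to minimize

$$J^0(u)=g^0(x(T))+\int_0^T\{f(t,x)+u^TM(t)u\}\,dt$$

over $\mathcal U$, subject to $J^\nu(u)\equiv g^\nu(x(T))\le0$ for $\nu=1,\dots,l$. The assumptions are those of [9].

(A1) The matrices $A_j$ and $B_j$ are continuous.

(A2) The matrix $M$ is continuous, symmetric and positive semidefinite.

(A3) The functions $f,g^0,\dots,g^l$ are continuously differentiable.

Write $J^\nu_u$ for the derivative of $J^\nu$ at $u$, and put $I_\varepsilon(u)=\{0\}\cup\{\nu\ge1:J^\nu(u)\ge-\varepsilon\}$. A feasible control $u$ is *stationary* if no $w\in\mathcal U-u$ satisfies $J^\nu_u(w)<0$ for all $\nu\in I_0(u)$.

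**ALGORITHM 2.1** ([9, Algorithm 6.1]). The data are $\alpha,\beta\in(0,1)$, $\varepsilon'>0$ and a feasible initial control. The successor of a control $u$ is found as follows.

*Step 1.* Put $\varepsilon=\varepsilon'$.

*Step 2.* Find $w\in\mathcal U-u$ for which $\bar\psi=\max_{\nu\in I_\varepsilon(u)}J^\nu_u(w)$ is within $\varepsilon/2$ of its minimum.

*Step 3.* If $\bar\psi>-\varepsilon/2$, replace $\varepsilon$ by $\beta\varepsilon$ and return to Step 2.

*Step 4.* Move to $u+\lambda w$, where $\lambda$ is the largest of $1,\beta,\beta^2,\dots$ for which this control is feasible and

$$J^0(u+\lambda w)-J^0(u)-\alpha\lambda\bar\psi\le0. \tag{3}$$

**REMARK 2.1.** Step 2 is performed by the Meyer–Polak algorithm [9, Algorithm 5.1]. We use two features of its definition. First, $u+w$ is a convex combination of $u$ and of pointwise minimizers of linear combinations of the $J^\nu_u$. Second, if $I_\varepsilon(u)=\{0\}$, its first iteration gives an exact minimizer.

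**REMARK 2.2.** Let $v$ minimize $J^0_u$ on $\mathcal U$, and put $\Delta(u)=-J^0_u(v-u)$. Suppose that $v$ is unique, that $\Delta(u)>0$, and that $J^\nu(u)<-2\Delta(u)$ for all $\nu\ge1$. Since $\bar\psi\ge-\Delta(u)$, Step 3 can be passed only when $\varepsilon\le2\Delta(u)$, and then $I_\varepsilon(u)=\{0\}$. Hence Step 4 is entered with $w=v-u$ and $\bar\psi=-\Delta(u)$.

## 3. Preparatory results

Functions in this section and the next are bounded and measurable on $[0,1]$, and identities between them hold almost everywhere. We write $\langle\cdot,\cdot\rangle$ for Euclidean inner products and $(\cdot,\cdot)$ for that of $L_2$. Put

$$K\phi(t)=\int_0^t\phi,\qquad H\phi(t)=\int_t^1K\phi,\qquad Q\phi=\operatorname{sgn}H\phi .$$

Thus $H=K^*K$, and $p=H\phi$ is the solution of $-p''=\phi$, $p'(0)=p(1)=0$. In particular, $H1=(1-t^2)/2$.

Extend $\phi$ to a function $\tilde\phi$ on the line which is even about $0$ and odd about $1$. Fix an integer $m>1$ with $m\equiv1\pmod4$, and define

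$$D\phi(t)=\tilde\phi(mt),\qquad \rho_j=D^j1 .$$

The $\rho_j$ are square waves with values $\pm1$. The scaling rule below is the one familiar from Euler splines [7].

**LEMMA 3.1.**

(i) *The operator $D$ preserves $L_2$ inner products and commutes with constant linear maps and with* sgn. *Also $\int_0^1D\phi=m^{-1}\int_0^1\phi$, and $D^k\phi\to0$ weak\*.*

(ii) *$HD=m^{-2}DH$. Hence $QD=DQ$ and $(KD\phi,KD\psi)=m^{-2}(K\phi,K\psi)$.*

(iii) *If $\phi$ is scalar and $a>2\|\phi\|_\infty/m$ is a constant, then $Q(a+D\phi)=1$.*

**PROOF.** Between consecutive integers, $\tilde\phi$ is a copy of $\phi$, up to a reflection and a sign which do not depend on $\phi$. It has period $4$, and its integral between consecutive even integers is zero. Since $m$ is odd, $D^k\phi(t)=\tilde\phi(m^kt)$. These facts give (i), as well as $|KD\phi|\le\|\phi\|_\infty/m$. Consequently

$$|HD\phi|\le(1-t)\|\phi\|_\infty/m\le(2\|\phi\|_\infty/m)\,H1,$$

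which gives (iii).

If $p=H\phi$, its boundary conditions make $\tilde p$ continuously differentiable, with $-\tilde p''=\tilde\phi$ and $\tilde p'(0)=\tilde p(m)=0$. This proves (ii). ∎

For $0<a\le1$, let $\sigma_a(t)=\operatorname{sgn}(a-t)$, so that $\sigma_1=1$. The next lemma shows that one switching point can generate any other. It is an elementary case of the total positivity of Green's functions [4].

**LEMMA 3.2.** *For $a,c\in(0,1)$ there is a number $R_a(c)\in[-1,1]$ such that $Q(\sigma_a-R_a(c))=\sigma_c$.*

**PROOF.** Put $R_a=H\sigma_a/H1$. Since $|\sigma_a|\le1$, we have $|R_a|\le1$. Integration gives

$$R_a(t)=1-\frac{2(1-a)^2}{1-t^2}\quad(t\le a),\qquad R_a(t)=\frac{4a}{1+t}-1\quad(t\ge a).$$

So $R_a$ is strictly decreasing, and $H(\sigma_a-R_a(c))=(R_a-R_a(c))H1$ has the sign $\sigma_c$. ∎

We now construct a pattern which determines both itself and its compressed copy. Put $N=2m$.

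**LEMMA 3.3.** *There is a Euclidean space $F$ with a basis $a_{j,i}$, where $j$ is taken modulo $4$ and $1\le i\le N$, such that $Sa_{j,i}=a_{j+1,i}$ defines an isometry and the function $\pi=\sum_ia_{0,i}\sigma_{i/N}$ satisfies*

$$Q\langle a_{0,i},\pi\rangle=\sigma_{i/N},\qquad Q\langle a_{1,i},\pi\rangle=-D\sigma_{i/N}\qquad(1\le i\le N). \tag{4}$$

*The basis vectors can be taken arbitrarily short.*

**PROOF.** Let $G$ be the symmetric $N\times N$ matrix with

$$G_{ii}=1,\quad G_{iN}=-R_{i/N}(i/N)\quad(i<N),\qquad G_{NN}=N,$$

and with all remaining entries zero. It is positive definite, because $N-\sum_{i<N}G_{iN}^2\ge1$. Moreover,

$$Q\Big(\sum_kG_{ik}\sigma_{k/N}\Big)=\sigma_{i/N}.$$

For $i<N$ this is Lemma 3.2. For $i=N$ it holds because the sum is at least $1$.

Put $\phi_i=\sigma_{1/2}-R_{1/2}(i/N)$ for $i<N$, and $\phi_N=1$. Then $QD\phi_i=D\sigma_{i/N}$. Each $D\phi_i$ is constant between consecutive multiples of $1/N$, so it can be written as $\sum_kC_{ik}\sigma_{k/N}$. Define a symmetric form by

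$$\langle a_{j,i},a_{j,k}\rangle=G_{ik},\qquad\langle a_{j+1,i},a_{j,k}\rangle=-\delta C_{ik},\qquad\langle a_{j+2,i},a_{j,k}\rangle=0.$$

For small $\delta>0$ it is positive definite. It is invariant under $S$ and satisfies (4). Multiplying it by a positive constant preserves these properties. ∎

The last ingredient is a planar trajectory which reaches zero in four steps. Let

$$e=(0,1),\quad c_{-1}=0,\quad c_0=(0,8),\quad c_1=(9,8+\tau),\quad c_2=(19,6),\quad c_3=(30,0).$$

For parameters $\gamma,\eta,\tau$, put $\theta=1-\gamma$ and

$$d_j=\theta c_j-c_{j-1}-\eta e\quad(j=0,1,2),\qquad d_3=\theta c_3-c_2 .$$

**LEMMA 3.4.** *There is an $\eta\in(0,1)$ such that, whenever $0<\gamma\le\eta$ and $|\tau|\le\eta$, there are vectors $q_0,\dots,q_3$ spanning $R^2$ with all $\langle q_i,c_j\rangle\ne0$ and*

$$\sum_{i=0}^3q_i\operatorname{sgn}\langle q_i,c_j\rangle=d_j\qquad(j=0,\dots,3). \tag{5}$$

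**PROOF.** Take $q_0=(d_0+d_3)/2$ and $q_i=(d_i-d_{i-1})/2$ for $i=1,2,3$. At $\gamma=\eta=\tau=0$, the vectors $2q_i$ are $(11,2)$, $(9,-8)$, $(1,-2)$, $(1,-4)$, and

$$\big(2\langle q_i,c_j\rangle\big)_{i,j}=\begin{pmatrix}16&115&221&330\\-64&17&123&270\\-16&-7&7&30\\-32&-23&-5&30\end{pmatrix}.$$

For small parameters, therefore, the $q_i$ span the plane, and $\langle q_i,c_j\rangle$ is positive for $i\le j$ and negative for $i>j$. The sum in (5) is then

$$\tfrac12\{(d_0+d_3)+(d_j-d_0)-(d_3-d_j)\}=d_j .\qquad∎$$

This $\eta$ is fixed from now on.

## 4. Existence of a self-similar sequence

For problem (1), we have $J(u)=\|KBu\|_2^2$ and $J_u(w)=2(HB^TBu,w)$. Thus $J_u$ is minimized by $v=-Q(B^TBu)$, taken componentwise. The minimizer is unique if these signs are nonzero almost everywhere.

**THEOREM 4.1.** *There is an $m_0$ with the following property. Let $0<\gamma\le\eta$, $m\ge m_0$ and $m\equiv1\pmod4$, and put $n=8m+8$ and $r=32m+16$. Then there are an $n\times r$ matrix $B$ of rank $n$, an orthogonal matrix $S$ with $S^4=I$, and an admissible step function $u^0$ for problem (1), such that the recursion*

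$$u^{k+1}=u^k+\gamma(v^k-u^k),\qquad v^k\text{ minimizing }J_{u^k}\text{ on }\mathcal U,$$

*satisfies the following statements for all $k\ge0$.*

(i) *The minimizer $v^k$ is unique.*

(ii) *$Bu^k=S^kD^kBu^0$. Hence $J(u^k)=m^{-2k}J(u^0)>0$.*

(iii) *The step $\gamma$ is the exact line search step. More precisely,*

$$J(u^k+\lambda(v^k-u^k))=J(u^{k+1})+(1-\lambda/\gamma)^2\{J(u^k)-J(u^{k+1})\}. \tag{6}$$

(iv) *$u^k\to0$ weak\*, but $|Bu^k(t)|\ge8$ almost everywhere. Hence no subsequence converges in measure on any set of positive measure.*

Most columns of $B$ will come in pairs proportional to $a+p$ and $a-p$. Such a pair acts as a switch. When the signal along $a$ dominates, the two controls have equal signs and $p$ cancels. When that signal vanishes, they have opposite signs and $a$ cancels. Four staggered copies of the planar trajectory operate these switches, which erase the pattern $\pi$ and write its compressed copy.

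**PROOF.** *Construction.* In Lemma 3.3, take $|a_{j,i}|\le\eta/(2N)$. Then

$$|\pi|\le1,\qquad|\langle a_{j,i},\pi\rangle|\le\eta/(4N). \tag{7}$$

Identify $R^n$ with the orthogonal sum of $F$ and four planes. Extend $S$ so that it permutes the planes cyclically, with $S^4=I$. Place $e$, $c_j$, $d_j$ and $q_i$ in the first plane. Define

$$z=\sum_{j=0}^3S^jc_j\,\rho_j+D^4\pi .$$

Then

$$SDz=\sum_{j=1}^3S^jc_{j-1}\,\rho_j+c_3\,\rho_4+D^5S\pi . \tag{8}$$

Introduce $2N$ vectors

$$p_i=\theta a_{0,i}\quad(i<N),\qquad p_N=\theta a_{0,N}-c_3,\qquad p_{N+i}=a_{1,i}\quad(1\le i\le N).$$

Put $\eta_N=\eta/2$ and $\eta_i=\eta/(4N-2)$ for $i\ne N$, so that $\sum_{i=1}^{2N}\eta_i=\eta$. Let

$$b_i^\pm=\tfrac12(\eta_iS^3e\pm p_i).$$

Let $\mathcal G$ be the list of all $S^jq_i$ and $S^jb_i^\pm$ with $j=0,\dots,3$. It has $16+16N=r$ members, it spans $R^n$, and it is permuted by $S$. The columns of $B$ are the vectors $b/\gamma$, $b\in\mathcal G$.

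*The basic identity.* Suppose that $m>601/\eta$. We claim that, for every $|\tau|\le\eta$, all the functions $Q\langle b,z\rangle$ are nonzero almost everywhere and

$$\sum_{b\in\mathcal G}b\,Q\langle b,z\rangle=\theta z-SDz . \tag{9}$$

We divide $\mathcal G$ into three groups.

(a) *The vectors $S^jq_i$.* Here $\langle S^jq_i,z\rangle=\langle q_i,c_j\rangle\rho_j$, and $Q\rho_j=\rho_j$. By (5), this group contributes $\sum_{j=0}^3S^jd_j\,\rho_j$.

(b) *The vectors $b_i^\pm$.* Since $\langle e,c_3\rangle=\langle c_3,c_0\rangle=0$, both $\langle S^3e,z\rangle$ and $\langle c_3,z\rangle$ vanish. Hence $Q\langle b_i^\pm,z\rangle=\pm Q\langle p_i,z\rangle$, and the $i$th pair contributes $p_i\,Q\langle p_i,z\rangle$. By (4),

$$Q\langle p_i,z\rangle=D^4\sigma_{i/N},\qquad Q\langle p_{N+i},z\rangle=-D^5\sigma_{i/N}\qquad(1\le i\le N).$$

This group therefore contributes $\theta D^4\pi-c_3\,\rho_4-D^5S\pi$.

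(c) *The vectors $S^jb_i^\pm$ with $j=1,2,3$.* The vector $S^jp_i$ has components only in $F$ and in the plane which carries $\rho_j$. So $\langle S^jp_i,z\rangle=D^j\phi$ for a scalar function $\phi$. By (7), $\|\phi\|_\infty\le\eta_i$ if $i\ne N$. If $i=N$, then $\|\phi\|_\infty\le901$, because $|\langle c_3,c_j\rangle|\le900$. In both cases $2\|\phi\|_\infty/m<6\eta_i$. Now

$$2\langle S^jb_i^\pm,z\rangle=D^{j-1}\big(\eta_i\langle e,c_{j-1}\rangle\pm D\phi\big),\qquad\langle e,c_{j-1}\rangle\ge6 .$$

By Lemma 3.1, $Q\langle S^jb_i^\pm,z\rangle=\rho_{j-1}$ for both signs. The vectors $\pm S^jp_i$ cancel, and this group contributes $\eta\sum_{j=0}^2S^je\,\rho_j$.

Adding the three contributions and using (8) proves (9).

*Choice of $\tau$.* Lemma 3.1 gives $\|K\rho_j\|_2^2=m^{-2j}/3$. Using also (7), (8) and $\langle c_3,c_0\rangle=0$, we obtain

$$(KSDz,Kz)=\tfrac13\sum_{j=1}^3\langle c_{j-1},c_j\rangle m^{-2j}+O(m^{-8}),$$

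$$\|KSDz\|_2^2=\tfrac13\sum_{j=0}^3|c_j|^2m^{-2j-2}+O(m^{-10}),$$

with absolute implied constants. The difference is continuous in $\tau$ and equals $(8\tau+O(m^{-2}))/(3m^2)$. For large $m$ it changes sign on $[-\eta,\eta]$. We may therefore fix $\tau$ so that

$$(KSDz,\;Kz-KSDz)=0 . \tag{10}$$

*The initial control.* The set $Z=B[-1,1]^r$ is convex, symmetric about $0$ and invariant under $S$. Hence $\operatorname{dist}(z(t),Z)$ and $\operatorname{dist}(SDz(t),Z)$ have the same essential supremum $\kappa$. With $v=-Q(B^Tz)$, identity (9) reads

$$SDz=\theta z+\gamma Bv .$$

Since $Bv(t)\in Z$, convexity gives $\kappa\le\theta\kappa$, so $\kappa=0$. As $z$ is a step function, $z=Bu^0$ for some admissible step function $u^0$.

*The iteration.* For $b\in\mathcal G$, Lemma 3.1 gives

$$Q\langle b,S^kD^kz\rangle=D^kQ\langle S^{-k}b,z\rangle. \tag{11}$$

Since $S$ permutes $\mathcal G$, these signs are nonzero almost everywhere, and (9) holds with $S^kD^kz$ in place of $z$. Statements (i) and (ii) follow by induction.

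By Lemma 3.1, (10) also holds with $S^kD^kz$ in place of $z$. Thus the trajectories $x^k=KBu^k$ satisfy $(x^{k+1},x^k-x^{k+1})=0$. The trajectory for the step $\lambda$ is $x^{k+1}+(1-\lambda/\gamma)(x^k-x^{k+1})$, which gives (6).

By (11), each component of $v^k$ is $D^k$ applied to one of finitely many functions. So $v^k\to0$ weak\*. Since $u^{k+1}=\theta u^k+\gamma v^k$, also $u^k\to0$ weak\*. Finally, $|z|\ge|c_0|=8$, and hence $|Bu^k|\ge8$. A limit in measure on any set would coincide there with the weak\* limit $0$, which is impossible if the set has positive measure. ∎

**REMARK 4.1.** The optimal controls of (1) are those with $Bu=0$. Taking $Bu$ as the control gives the problem of minimizing $\int_0^1|x|^2dt$ subject to $\dot x=u$, $x(0)=0$ and $u(t)\in Z$. Here $Z$ is a polytope with $0$ in its interior, and the optimal control $0$ is unique. The iterates are $S^kD^kz$. They converge weak\* to the optimal control while their distance from it is constant in every $L_p$.

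## 5. Behaviour of the algorithm

We say that a sequence of controls *chatters* if it converges weak\* to an optimal control but has no subsequence which converges in measure. Such a sequence has no accumulation point in any $L_p$, $1\le p\le\infty$.

**THEOREM 5.1.** *For all $\alpha,\beta\in(0,1)$, there is an instance of $P$ with constant coefficients, no lags and a cube as control set, together with a feasible step function from which Algorithm 2.1 chatters for every $\varepsilon'>0$. The instance can be chosen as follows.*

(i) *If $1\le2(1-\alpha)<1/\beta$, it is problem (1).*

(ii) *If $\alpha\le1/2$, it is problem (1) with one linear terminal constraint.*

(iii) *For arbitrary $\alpha$ and $\beta$, it has a convex polynomial cost and no terminal constraint.*

Case (ii) includes the values $(\alpha,\beta)=(0.2,0.8)$ used in [9].

**PROOF.** We apply Theorem 4.1 with $\gamma\le\eta$ a power of $\beta$, and show that the algorithm reproduces the sequence $u^k$.

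(i) Remark 2.2 gives the direction $v^k-u^k$. By (6), test (3) holds for $\lambda>0$ exactly when $\lambda\le2(1-\alpha)\gamma$. So the step chosen is $\gamma$.

(ii) Take $m$ so large that $1-1/m>\beta$. The functional $\ell(x)=\sum_{j=0}^3\langle S^je,x\rangle$ is invariant under $S$. By Lemma 3.1(i),

$$\ell(x^k(1))=m^{-k}\ell_0,\qquad\ell_0=\sum_{j=0}^3\langle e,c_j\rangle m^{-j}>0 .$$

Impose the constraint $-\Lambda\ell(x(1))\le0$, where $\Lambda\ell_0>4J(u^0)/\gamma$. By (6), $\Delta(u^k)\le2m^{-2k}J(u^0)/\gamma$, so Remark 2.2 applies. At the step $\lambda$, the value of $\ell(x(1))$ is

$$m^{-k}\ell_0\{1-(\lambda/\gamma)(1-1/m)\}.$$

Every $\lambda\ge\gamma/\beta$ is therefore infeasible. The step $\gamma$ is feasible and satisfies (3), because $\alpha\le1/2$. The limit $0$ remains feasible and optimal.

(iii) Let $a_*$ be the positive zero of the strictly convex function $\exp(-a)-1+\alpha a$, and fix $a\in(\beta a_*,a_*)$. Let $\mu$ be an even integer nearest to $a/\gamma$, and put

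$$\Phi(\lambda)=(1-\lambda)^\mu-1+\alpha\mu\lambda .$$

As $\gamma\to0$, the numbers $\Phi(\gamma)$ and $\Phi(\gamma/\beta)$ tend to the values of the first function at $a$ and $a/\beta$. Fix $\gamma$ so small that $\Phi(\gamma)<0<\Phi(\gamma/\beta)$. By convexity, $\Phi$ is positive at all larger trial steps. Then fix $m$ with $m^{-2}\le\theta^\mu$.

Add a control $u_0\in[-1,1]$, initially zero, and a state $y$ with $\dot y=u_0$ and $y(0)=1$. Add $\Lambda y(1)^\mu$ to the cost. If the first $k$ steps equal $\gamma$, then $y(1)=\theta^k$, and the new component of the minimizer $v$ is $-1$. The left side of (3) is then

$$\Lambda\theta^{\mu k}\Phi(\lambda)+m^{-2k}E(\lambda),$$

where $E$ does not depend on $k$, by (6). For large $\Lambda$, this has the sign of $\Phi(\lambda)$ for every $k$ and each of the finitely many steps $\lambda=1,\beta,\dots,\gamma$. By induction every step equals $\gamma$. The weak\* limit has cost zero and is optimal. ∎

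With time lags, one input is enough.

**THEOREM 5.2.** *For all $\alpha,\beta\in(0,1)$, there is a convex instance of $P$ with $U=[-1,1]$, integer lags and continuous time-dependent coefficients, in which Algorithm 2.1 chatters from some step function. If $\alpha\le1/2$, its cost is of degree two and it has at most one terminal constraint, which is linear.*

**PROOF.** Write the system of Theorem 5.1 as $\dot X=\sum_{j=1}^rb_ju_j$, $X(0)=X_0$, and its cost as $g(X(1))+\int_0^1|x|^2dt$. Put $T=2r$. Call the intervals $(2j-1,2j)$ *active* and the intervals $(2j-2,2j-1)$ *idle*, for $j=1,\dots,r$.

Let $\omega$ be continuous, equal to $0$ for $t\le T-2$, equal to $1$ for $t\ge T-1$, and affine in between. With zero control history, consider

$$\dot X(t)=\omega(t)\sum_{j=1}^rb_j\,u(t-2r+2j),\qquad X(0)=X_0+\tfrac12\sum_{j=1}^rb_j,$$

$$\dot\zeta(t)=\sum_{h=1}^{T-1}(-1)^{h+1}u(t-h),\qquad\zeta(0)=0 .$$

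Then $\zeta(T)$ is the integral of $u$ over the idle intervals. Take the cost

$$\Lambda'\zeta(T)+g(X(T))+\int_0^T|x|^2dt,$$

and impose the terminal constraint, if any, at $T$. The gradient of the last two terms is bounded in $L_\infty$, uniformly on $\mathcal U$. So for large $\Lambda'$, every minimizer of the derivative of the cost equals $-1$ on the idle intervals.

Start with $u=-1$ there. For any such control, $X(T-1)=X_0$, and the trajectory before $T-1$ does not depend on the active values. On $[T-1,T]$ we recover the original system, whose $j$th input is the restriction of $u$ to the $j$th active interval. The two costs differ by a constant, and the values of $\Delta$ and of the constraint agree. By Remark 2.2, the algorithm therefore reproduces the sequence of Theorem 5.1. Its weak\* limit is feasible, and it is optimal because the cost is convex and $\Delta(u^k)\to0$. ∎

The running cost is essential in these examples. The following proof uses the lexicographic description of extremal controls, an idea due to Olech [5].

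**THEOREM 5.3.** *In problem $P$, let $f=0$ and $M=0$. Suppose that each pointwise linear minimization in Step 2 returns the first optimal vertex in a fixed ordering of the vertices of $U$. Then every sequence generated by Algorithm 2.1 is relatively compact in $L_p$ for $1\le p<\infty$.*

**PROOF.** We have $x(T)=\bar x+\int_0^TW(t)u(t)\,dt$ for a fixed vector $\bar x$ and a bounded matrix function $W$. Thus each minimizer in Remark 2.1 has the form $v_c$, $c\in R^n$, where $v_c(t)$ is the first vertex minimizing $\langle c,W(t)\,\cdot\,\rangle$. This vertex is determined by the signs of $\langle c,W(t)(a-b)\rangle$ for vertices $a$ and $b$.

Every sequence $c_k$ has a subsequence along which $\operatorname{sgn}\langle c_k,y\rangle$ is eventually constant for each $y\in R^n$. This is clear if infinitely many $c_k$ vanish. Otherwise, pass to a subsequence with $c_k/|c_k|\to c$. This settles all $y\notin c^\perp$. For the rest, project the $c_k$ onto $c^\perp$ and use induction on the dimension.

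Along this subsequence, $v_{c_k}$ converges pointwise and hence in $L_p$. So $\{v_c\}$ is relatively compact, and so is the convex hull of $\{u^0\}\cup\{v_c\}$. By Remark 2.1, this hull contains all the iterates. ∎

## 6. Nonlinear systems

Put $X(t)=(x(t-h_0),\dots,x(t-h_s))$, and replace (2) by

$$\dot x(t)=A(t,X(t))+\sum_{j=0}^sB_j(t,X(t))\,u(t-h_j). \tag{12}$$

The first result follows the argument of [9] and is to be expected from the theory of relaxed controls [10], [11]. The new point is its converse, Theorem 6.2.

**THEOREM 6.1.** *Suppose that $A$, the $B_j$ and their derivatives in $X$ are continuous, and that $A$ and the $B_j$ grow at most linearly in $X$. Under (A2) and (A3), statement (W) holds for system (12).*

**PROOF.** Apart from the term $2Mu$ when $\nu=0$, the gradient of $J^\nu$ is

$$\sum_jB_j(t+h_j,X(t+h_j))^Tp^\nu(t+h_j). \tag{13}$$

Here $p^\nu$ is the adjoint function, extended by zero after $T$. It solves a linear equation backwards from $p^\nu(T)=\nabla g^\nu(x(T))$, with coefficients that are continuous in $(t,X)$ and affine in the shifted controls.

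By Gronwall's inequality, the states and adjoint functions are uniformly bounded and uniformly Lipschitz on $[0,T]$. Suppose that the controls converge weak\*. The Arzelà–Ascoli theorem gives uniformly convergent subsequences of states and adjoint functions. Since the controls enter affinely, we may pass to the limit in both integral equations. Uniqueness identifies the limits.

Thus the $J^\nu$ with $\nu\ge1$ are weak\* continuous, and (13) is continuous from the weak\* topology to $L_\infty$. As $\mathcal U$ is weak\* compact and metrizable, all the gradients are bounded and uniformly continuous in the $L_\infty$ norm on $\mathcal U$. Also, weak\* accumulation points exist and are feasible.

Suppose that a subsequence of the iterates tends weak\* to a nonstationary $\bar u$. Choose $v\in\mathcal U$ and $\delta>0$ such that $J^\nu_{\bar u}(v-\bar u)<-2\delta$ for $\nu\in I_0(\bar u)$, and $J^\nu(\bar u)<-2\delta$ for the other $\nu$. By (A2), $\int u^TMu$ is weak\* lower semicontinuous. Hence all late members $u$ of the subsequence satisfy

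$$I_\delta(u)\subset I_0(\bar u),\qquad J^\nu_u(v-u)\le-\delta\quad(\nu\in I_0(\bar u)).$$

Step 3 is then passed whenever $\varepsilon\le\delta$, so the accepted $\varepsilon$ is at least $\hat\varepsilon=\min(\varepsilon',\beta\delta)$.

For the accepted direction, $J^\nu_u(w)\le\bar\psi\le-\hat\varepsilon/2$ if $\nu\in I_\varepsilon(u)$, and $J^\nu(u)<-\hat\varepsilon$ otherwise. Boundedness and uniform continuity of the gradients give a fixed $\hat\lambda\in(0,1]$ such that every $\lambda\le\hat\lambda$ passes Step 4. The cost thus falls by at least $\alpha\beta\hat\lambda\hat\varepsilon/2$ infinitely often. This is impossible, since it is decreasing and bounded below. ∎

For a continuously differentiable function $\varphi:R^d\to R$, let $P(\varphi)$ be the class of problems obtained from $P$ by adding one term $b\,\varphi(c+Cu(t))$ to the right side of (2). Here $b$ and $c$ are constant vectors and $C$ is a constant matrix.

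**THEOREM 6.2.** *Fix any parameters $\alpha,\beta,\varepsilon'$. Statement (W) holds throughout $P(\varphi)$ if and only if $\varphi$ is affine. If $\varphi$ is not affine, there is an instance with a cube as control set, no terminal constraints, and convex polynomials $f$ and $g^0$, in which a whole sequence of iterates converges weak\* to a nonstationary control.*

**PROOF.** If $\varphi$ is affine, Theorem 6.1 applies. Otherwise, by continuity, there are $c,c'\in R^d$ with

$$\zeta^*\equiv\tfrac12\{\varphi(c+c')+\varphi(c-c')\}\ne\varphi(c).$$

Take the instance of Theorem 5.1(iii), and let $u$ denote its controls other than $u_0$. Let $L$ be the linear functional on $R^n$ which equals $1$ at each $a_{j,m}$ and vanishes on the other $a_{j,i}$ and on the four planes. Then $L\circ S=L$ and $m/N=1/2$, so

$$L(Bu^k)=D^{k+4}\sigma_{1/2}.$$

This function takes each of the values $\pm1$ on a set of measure $1/2$. Define $C$ by $Cu=L(Bu)\,c'$.

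The vectors $x^k(1)=m^{-k}S^kx^0(1)$ span a space of dimension at most four. Since $n>4$ and $B^T$ is injective, there is a vector $a$ orthogonal to all of them with

$$C^T\nabla\varphi(c)+B^Ta\ne0 .$$

Add the state

$$\dot\zeta=\varphi(c+Cu)+\langle a,Bu\rangle,\qquad\zeta(0)=0,$$

and add $(\zeta(1)-\zeta^*)^2$ to the cost. At every iterate, $\zeta(1)=\zeta^*$. The new term is therefore nonnegative and vanishes, with its derivative, at every iterate. So the directions are unchanged, the rejected steps are still rejected, and the step $\gamma$ is still accepted. The algorithm generates the same sequence as before.

At the weak\* limit, $u=0$, $x=0$, $y(1)=0$ and $\zeta(1)=\varphi(c)$. The gradient of the cost with respect to $u$ is the nonzero constant

$$2(\varphi(c)-\zeta^*)\{C^T\nabla\varphi(c)+B^Ta\}.$$

Since $0$ is interior to $[-1,1]^r$, the limit is not stationary. ∎

## 7. An illustrative example

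We finish by showing that (W) fails for linear systems if (A2) is dropped, even when $M$ is constant and has only one negative eigenvalue. This is much easier than Theorem 4.1, because here we allow the oscillations to be built into a smooth running cost.

Let $T=1$ and $(u_0,u_1,u_2)\in[0,1]^3$. With zero initial values, consider

$$\dot y=u_0,\qquad\dot\zeta=tu_0,\qquad\dot\xi=(u_1,u_2),$$

and minimize

$$J(u)=\zeta(1)-\tfrac14y(1)^2+\int_0^1\{u_1u_2+f(t,y,\xi)\}\,dt .$$

For $k\ge2$, choose a smooth function $\phi_k$ which is a positive constant on $[0,\frac12]$ and vanishes at $1$. For odd $k$, let it be positive on $[0,1)$, and put $\omega_k=(\phi_k,\phi_k)$. For even $k$, let it be alternately positive and negative in the interiors of $k$ equal subintervals of $[\frac12,1]$, and put $\omega_k=(-\phi_k,\phi_k)$. Let $\chi$ be smooth, supported in $(\frac34,\frac54)$ and equal to $1$ near $1$. Define

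$$f(t,y,\xi)=-\sum_{k\ge2}\delta_k\,\chi(2^ky)\,\langle\dot\omega_k(t),\xi\rangle,$$

where the $\delta_k>0$ are so small that the series converges in $C^\infty$ on bounded sets and $\delta_k\|\dot\omega_k\|_\infty\le4^{-k}/100$.

Define controls $u^k$, $k\ge2$, as follows. Let $u_0^k$ be the indicator of $[0,2^{-k}]$. For even $k$, let $u_1^k=u_2^k=0$. For odd $k$, let $u_1^k$ and $u_2^k$ be the indicators of $\{\phi_{k-1}>0\}$ and $\{\phi_{k-1}<0\}$.

Along $u^k$, we have $y=2^{-k}$ on $[\frac12,1]$, and $f$ vanishes on $[0,\frac12]$. Only the $k$th term of $f$ contributes, and $f_y=0$. The gradient of $J$ is therefore $t-2^{-k-1}$ in the component $u_0$, and $(u_2^k,u_1^k)+\delta_k\omega_k$ in the other two. So $u^{k+1}$ is the unique minimizer of $J_{u^k}$.

The product $u_1u_2$ vanishes along the segment from $u^k$ to $u^{k+1}$. Hence

$$J(u^{k+1})-J(u^k)-J_{u^k}(u^{k+1}-u^k)\le-\frac{4^{-k}}{16}+\frac{3\cdot4^{-k}}{100}<0 .$$

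The full step is accepted for all parameters, and Algorithm 2.1, started at $u^2$, generates this sequence.

The odd iterates converge weak\* to a control with $u_0=0$ and with $u_1=u_2=\frac12$ on $[\frac12,1]$. Along this control $y=0$, so the derivatives of $f$ vanish. The gradient in $(u_1,u_2)$ is then $(\frac12,\frac12)$ on $[\frac12,1]$, and lowering $u_1$ there is a direction of descent. This accumulation point is not stationary.
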